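# Random Timer Resets and a Geometry-Free Dwell Time for Coverage Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the timer-based coverage controller of Zegers, Phillips, and Hicks, each agent holds its velocity until a private timer expires. The timer may then be reset to any value in a given interval. This work asks whether the choice of that value matters. Suppose the timer values are independent, have positive densities on overlapping intervals, however narrow, and never exceed the reciprocal of the controller's linear gain. Then the centroid errors almost surely vanish in time average, for any number of initially distinct agents, any convex body as workspace, and any positive continuous density. The errors converge to zero if the set of critical values of the locational cost has empty interior, as it does for a smooth density on a polytope. No workspace-independent bound of this kind holds for arbitrary resets. For every sufficiently small period, there is a thin triangle in which staggered periodic timers drive an open set of initial configurations to the global maximizer of the cost.

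## I. Introduction

### A. Motivation

In 1969, Kushner and Tobias [2] studied feedback loops with independent random holding times and described systems that are stabilized by jitter. Dwell-time analysis takes the opposite view of irregular sampling, since it seeks one guarantee for all sampling sequences within given bounds.

Zegers, Phillips, and Hicks [1] take the second view of sensor coverage. When the timer of agent $p$ expires, the agent measures the displacement $e_p$ to its Voronoi centroid, adopts the velocity $k_1\operatorname{sat}(e_p,\tilde\nu)$, and resets the timer within $[T_1^p,T_2^p]$. Their approximate coverage theorem requires
$$T_2^p\le \frac{\tilde\eta_{\max}\tilde\nu}{k_1^2(L_p\sqrt N+1)},\tag{1}$$
where $N$ is the number of agents, $\tilde\eta_{\max}<k_1$, and $L_p$ is a Lipschitz constant of the centroid. One of their simulations violates (1) by a factor of about twenty, yet its errors fall below $10^{-13}$.

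Remark 1 of [1] permits both deterministic and random resets, and the analysis does not distinguish between them. We ask whether it should. *Can the reset rule decide whether coverage is achieved, and can a suitable rule remove the geometry from the dwell-time condition?*

### B. Background

Lloyd's method [3] moves each generator of a Voronoi tessellation toward the centroid of its cell. If all agents sample together and none overshoots, the locational cost decreases, because the sampled cells partition the workspace.

Cells sampled at different times need not form a partition. Several agents may claim the same region while another region is claimed by nobody. Faster sampling controls this effect where the centroid is Lipschitz. However, the centroid has no continuous extension to configurations with coincident agents.

### C. Review of Prior Art

Cortés et al. [4] give two asynchronous coverage algorithms. One needs a sufficiently small step, and the other monitors neighboring agents during motion. The triggered controllers of [5]–[7] handle outdated positions by computing inner and outer estimates of the cells. The controller of [1] needs neither monitoring nor estimates. Its theorem assumes (1) and gives convergence to a neighborhood of the centroidal set, for solutions whose errors all stay above a threshold.

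Almost sure convergence is known for gossip coverage [8] and for online vector quantization with vanishing steps, as reviewed in [9, Theorem 2.2]. Both results are conditional on the evolution remaining nondegenerate. For the synchronous Lloyd iteration, nondegeneracy was proved by Emelianenko, Ju, and Rand [10], and convergence to a point for subanalytic densities by Portales, Cazelles, and Pauwels [11].

We borrow three ideas from elsewhere. These are the timer-dependent Lyapunov weight of Carnevale, Teel, and Nešić [12], the strong invariance of limit sets under random switching [13], and the empty-interior condition on critical values used in stochastic approximation [14].

### D. Contributions

We leave the controller of [1] unchanged and replace (1) by
$$T_2^p\le \tilde\nu/k_1.\tag{2}$$
This condition involves neither the number of agents nor the dimension, workspace, or density. We prove the following.

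1. Under (2) and the random timers of Assumption 1, the errors almost surely vanish in time average, from any distinct initial positions. They converge to zero under the empty-interior condition (Theorem 1). No separation is assumed along the solution.
2. If arbitrary resets are allowed, no workspace-independent dwell time guarantees coverage. Arbitrarily fast periodic timers can drive all agents into one corner of a sufficiently thin triangle (Theorem 2).
3. The bound (2) is the largest that keeps the agents inside every workspace (Section VII-B).

Two difficulties arise in Theorem 1. Random timers nearly synchronize infinitely often, but near synchrony does not imitate a Lloyd step when agents are extremely close together. Moreover, asynchrony resumes afterward and could undo the progress. Lemma 4 resolves the first difficulty. Lemma 5 resolves the second by showing that, near the lowest equilibria of the limit set, velocities have a negligible component along directions of negative curvature. The remaining curvature has a universal bound, which takes the place of $L_p$.

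## II. Preliminaries

### A. Notation

The Euclidean norm is $\|\cdot\|$, the Lebesgue measure of $Q\subset\mathbb R$ is $|Q|$, and $s_+=\max\{s,0\}$. For $x=(x_1,\dots,x_N)\in\mathbb R^{nN}$, let $\operatorname{sep}(x)=\min_{p\ne q}\|x_p-x_q\|$. Let $\operatorname{sat}(v,c)=v/\max\{c,\|v\|\}$.

### B. Conditional Borel–Cantelli Lemmas

Let $(\mathcal F_i)$ be a filtration, let $E_i\in\mathcal F_{i+1}$, and put $p_i=\mathbb P(E_i\mid\mathcal F_i)$. Lévy's Borel–Cantelli lemma and the strong law for bounded martingale differences [15] give, almost surely,
$$\sum_i 1_{E_i}=\infty\iff\sum_i p_i=\infty,\qquad \frac1m\sum_{i<m}(1_{E_i}-p_i)\to0.\tag{3}$$

## III. Problem Formulation

Let $\mathcal D\subset\mathbb R^n$ be compact and convex with nonempty interior, let $\varphi:\mathcal D\to\mathbb R_{>0}$ be continuous, and let $N\ge2$. For $x\in\mathcal D^N$, the cell
$$V_p(x)=\{z\in\mathcal D:\|z-x_p\|\le\|z-x_q\|\text{ for all }q\}$$
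has $\varphi$-mass $m_p(x)>0$ and centroid $c_p(x)$. The centroid error and the locational cost are
$$e_p(x)=c_p(x)-x_p,\qquad \mathcal L(x)=\int_{\mathcal D}\min_p\|z-x_p\|^2\varphi(z)\,dz.$$
Let $\mathcal S=\{x\in\mathcal D^N:\operatorname{sep}(x)>0\}$. The objective is to approach the centroidal set $\mathcal C=\{x\in\mathcal S:e(x)=0\}$. We write $\|v\|_x^2=\sum_pm_p(x)\|v_p\|^2$.

Three standard facts are needed. First, a ball of radius $r$ centered in $\mathcal D$ has mass at least some $\alpha(r)>0$. Second, evaluating the cost of $y$ on the cells of $x\in\mathcal S$ gives
$$\mathcal L(y)\le\mathcal L(x)+\|y-c(x)\|_x^2-\|e(x)\|_x^2.\tag{4}$$
Third, $m_p$ and $e_p$ are $C^1$ on $\mathcal S$, and $\nabla_p\mathcal L=-2m_pe_p$. Indeed, the Leibniz rule expresses the derivatives through facet integrals. These are continuous by dominated convergence, because the bisectors of a given agent are distinct hyperplanes that meet the interior of $\mathcal D$.

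For $\bar x\in\mathcal C$, put $B=-\mathrm De(\bar x)$ and $M=\operatorname{diag}(m_p(\bar x)I_n)$. Then $\nabla^2\mathcal L(\bar x)=2MB$, and (4) gives $MB\preceq M$. Therefore
$$B\text{ is self-adjoint for }\|\cdot\|_{\bar x},\text{ with spectrum in }(-\infty,1].\tag{5}$$
Let $P$ denote its spectral projection onto the negative eigenvalues.

## IV. Hybrid System Modeling

Rescale time so that $k_1=\tilde\nu$. Condition (2), which is assumed until Section VII-B, becomes $T_2^p\le1$. Put
$$\sigma(v)=\min\{1,\tilde\nu/\|v\|\}\,v,\qquad\lambda_0=\min\{1,\tilde\nu/\operatorname{diam}\mathcal D\}.$$
Thus $\sigma(e_p)=\lambda_pe_p$ with $\lambda_p\in[\lambda_0,1]$. The system of [1] has state $\xi=(x,\eta,\tau)$ and dynamics
$$\begin{aligned}&\dot x_p=\eta_p,\quad\dot\eta_p=0,\quad\dot\tau_p=-1,\\&\eta_p^+=\sigma(e_p(x)),\quad\tau_p^+\in[T_1^p,T_2^p]\quad\text{when }\tau_p=0,\end{aligned}\tag{6}$$
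where $T_1^p>0$. We use the compact state space
$$\mathcal X=\{\xi:\ x_p\in\mathcal D,\ \|\eta_p\|\le\tilde\nu,\ \tau_p\in[0,T_2^p],\ x_p+\tau_p\eta_p\in\mathcal D\text{ for all }p\}.$$

A *solution* is determined by an initial state and any admissible sequence of resets for each agent. Simultaneous jumps commute, and $\xi(t)$ denotes the state after all jumps at time $t$. A *joint event* is a time at which all timers expire. The *age* of an agent is the time since its last event, or since time zero if it has had none.

**Assumption 1.** The intervals overlap, in the sense that $a:=\max_pT_1^p<b:=\min_pT_2^p$. All initial timer values and resets are independent. Those of agent $p$ have a law $\mu_p$ on $[T_1^p,T_2^p]$ with an almost everywhere positive density. Initially, $x\in\mathcal S$ and $\eta_p=\sigma(e_p(x))$ for all $p$. △

We call the resulting random solution *the process*. Positivity of the densities gives numbers $\pi(\ell)>0$ such that $\mu_p(Q)\ge\pi(\ell)$ whenever $Q\subset[a,b]$ and $|Q|\ge\ell>0$.

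Two properties of solutions will be used repeatedly.

*Synchronization.* The intervals $(ka,kb)$, $k\ge1$, cover a half-line. Hence there is an integer $S_0\ge2$ such that, from any state, suitable resets in $(a,b)$ produce a joint event exactly $S_0$ time units later.

*Continuity.* Suppose that initial states and resets converge, and that the limiting solution has $x(t)\in\mathcal S$ on $[0,H]$. Then positions converge uniformly on $[0,H]$, and states converge at its non-event times. This follows by induction over the events. The order of nearly simultaneous events is irrelevant in the limit, since updates depend only on $x$ and $e$ is continuous on $\mathcal S$.

## V. Completeness and Separation Analysis

This section shows that the limit set of the process contains synchronized states with distinct positions.

**Lemma 1.** Every solution from $\mathcal X$ is complete and non-Zeno, and it remains in $\mathcal X$. Under Assumption 1, almost surely $x\in\mathcal S$ at every event time. △

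*Proof.* Since $T_2^p\le1$, an agent stays on the segment from its sampled position to its sampled centroid. Its events are at least $T_1^p$ apart. This proves the first claim.

Now condition on the events up to a given one, at which $x\in\mathcal S$. The agents move affinely until the next event, so only finitely many waiting times produce a coincidence. The conditional law of the waiting time has no atoms. Induction proves the second claim. ∎

For $s\in[0,1]$, define the synchronous step $\Lambda_s(x)_p=x_p+s\sigma(e_p(x))$. Fix $h\in(a,b)$, so that $h<1$, and write $\Lambda=\Lambda_h$. Part (b) below is a version, for this damped and saturated step, of the nondegeneracy in [10].

**Lemma 2.** There are $\beta,\rho>0$ with the following properties.

(a) For $x\in\mathcal S$, $s\in[0,1]$, and $p\ne q$,
$$\|\Lambda_s(x)_p-\Lambda_s(x)_q\|\ge(1-s)\|x_p-x_q\|+s\beta m_p(x),\tag{7}$$
$$\mathcal L(\Lambda x)\le\mathcal L(x)-h\lambda_0\|e(x)\|_x^2.\tag{8}$$

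(b) For all $x\in\mathcal S$, $\operatorname{sep}(\Lambda^Nx)\ge\rho$. In particular, $\operatorname{sep}\ge\rho$ on $\mathcal C$, and $\mathcal C$ is compact.

(c) Suppose that $y^k\to\bar x\in\mathcal C$ and $e(y^k)/r_k\to v$, where $r_k>0$ and $Pv\ne0$. Then $\inf_j\mathcal L(\Lambda^jy^k)<\mathcal L(\bar x)$ for all large $k$. △

*Proof.* (a) A slab of width $t$ has mass at most $Ct$. At least half the mass of $V_p$ therefore lies at distance at least $m_p/(2C)$ from the bisector of $p$ and $q$. With $u=(x_p-x_q)/\|x_p-x_q\|$, it follows that
$$\langle e_p,u\rangle\ge\frac{m_p}{4C}-\frac{\|x_p-x_q\|}2,\qquad\langle e_q,u\rangle\le\frac{\|x_p-x_q\|}2.$$
These give (7) with $\beta=\lambda_0/(4C)$. Inequality (8) follows from (4).

(b) Suppose that each agent in a proper subset $I$ is at distance at least $r$ from all other agents. The open ball of radius $r/2$ about an agent outside $I$ meets no cell of $I$. Hence some $p\notin I$ has $m_p\ge\alpha(r/2)/N$. By (7), after one step the set $I\cup\{p\}$ has the same property, with $r$ replaced by $\min\{(1-h)r,\ h\beta\alpha(r/2)/N\}$. Start with $I=\varnothing$ and $r=1$, and repeat $N$ times.

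(c) All norms in this part are $\|\cdot\|_{\bar x}$. For some $\theta\in(0,1]$ and all large $k$, the vector $e(y^k)$ is a nonzero element of the cone $\|Pe\|\ge\theta\|(I-P)e\|$. On this cone, $\|e\|\le2\|Pe\|/\theta$.

By (5), $I-hB$ is nonexpansive on $\ker P$, and it expands the range of $P$ by at least $1+2g$ for some $g>0$. On a small ball of radius $r$ about $\bar x$,
$$\|e(\Lambda y)-(I-hB)e(y)\|\le\tfrac12g\theta^2\|e(y)\|.$$
For $e(y)$ in the cone, this gives
$$\|Pe(\Lambda y)\|\ge(1+g)\|Pe(y)\|,\qquad\|(I-P)e(\Lambda y)\|\le\frac{1+g}\theta\|Pe(y)\|.$$
Thus the cone is preserved, and $\|Pe\|$ grows geometrically until the iterates leave the ball.

For large $k$ they travel at least $r/2$ in doing so. Summing the geometric series shows that the last iterate before the exit has $\|e\|\ge r\theta g/(4(1+g))$. By (8), the cost drops by a positive amount independent of $k$. Since $\mathcal L(y^k)\to\mathcal L(\bar x)$, the claim follows. ∎

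We need two notions of recurrence for the process and treat them together.

- In the *pointwise setting*, $\mathcal J=\mathbb Z_{\ge0}$, and a set of integers is *small* if it is finite.
- In the *averaged setting*, $\mathcal J=\{j:(x(j),\eta(j))\in Z\}$ for a fixed Borel set $Z$, and a set is *small* if it has density zero.

Let $A$ be an open set of states, possibly also constraining the ages. For an integer $S\ge1$, let $\mathcal J(A,S)$ consist of those $j\in\mathcal J$ for which $A$ is visited during $[j,j+S)$. Call $A$ *recurrent* if some $\mathcal J(A,S)$ is not small.

Let $\Omega\subset\mathcal X$ be the compact set of states all of whose open neighborhoods are recurrent. A finite union of nonrecurrent sets is nonrecurrent, so every compact set disjoint from $\Omega$ has a nonrecurrent neighborhood. In the pointwise setting, $\Omega$ is the usual limit set.

Two filtrations are available. One records the states up to time $t$. The other records only the events up to time $t$, which determine $x$, $\eta$, and the ages. Say that $A$ *leads to* $A'$ if, for one of these filtrations, visits to $A$ are adapted and there are $\pi_0>0$ and an integer $S'$ such that
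$$\mathbb P\big(A'\text{ is visited during }[t,t+S']\mid\mathcal F_t\big)\ge\pi_0$$
whenever the process is in $A$ at a rational time $t$.

**Lemma 3.** If $A$ leads to $A'$, then almost surely the recurrence of $A$ implies that of $A'$. △

*Proof.* Stop at the first visit to $A$ among finitely many rational times in $[j,j+S)$, and let these times exhaust the rationals of the interval. Since paths are right-continuous and $A$ is open,
$$\mathbb P(j\in\mathcal J(A',S+S')\mid\mathcal F_j)\ge\pi_0\,\mathbb P(j\in\mathcal J(A,S)\mid\mathcal F_j).$$
Both events belong to $\mathcal F_{j+S+S'+1}$. Apply (3) on each residue class modulo $S+S'+1$. ∎

**Lemma 4.** Let Assumption 1 hold. In either setting, the following hold almost surely on the event that $\mathcal J$ is not small.

(P1) A solution from $\Omega$ remains in $\Omega$, together with its left limits, as long as its configuration remains in $\mathcal S$.

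(P2) The set $\Sigma=\{x\in\mathcal S:(x,\eta,0)\in\Omega\text{ for some }\eta\}$ is nonempty. △

*Proof.* Fix a countable base of $\mathcal X$. Consider a solution as in (P1), a non-event time $t$, and a basic neighborhood $A'$ of $\xi(t)$. By continuity and the full support of each $\mu_p$, some basic neighborhood of the initial state leads to $A'$. Lemma 3, applied simultaneously to all such pairs of basic sets, gives $\xi(t)\in\Omega$. Since $\Omega$ is closed, (P1) follows.

For (P2), put $w=\frac14\min\{b-a,\min_pT_1^p\}$. Let $A_k(r)$ be the set on which all ages are less than $w$ and some $k$ agents are pairwise more than $r$ apart.

The whole space leads to $A_1(1)$. Indeed, synchronization uses at most $S_0/a$ resets per agent. With probability bounded below, each is within $wa/(4S_0)$ of its prescribed value. All ages are then less than $w$ at time $S_0+w/2$.

We next show that, for $k<N$, each $A_k(r_0)$ leads to some $A_{k+1}(r_1)$. Use the event filtration, call the present time zero, and let $I$ be a set of $k$ separated agents. The waiting times to the agents' next events are conditionally independent. Each lies in a given set $Q\subset[a,a+3w]$ of positive measure with probability at least $\pi(|Q|)$.

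Let $y(s)=x+s\eta$, which lies in $\mathcal D^N$ for $0\le s\le a+3w$. By Lemma 1, $y(s)\in\mathcal S$ with finitely many exceptions. Put $r=wr_0/(4N^2)$. An affine function $f$ with $f(0)>r_0$ satisfies $|f|\le r$ on a subset of $[0,1]$ of length at most $4r/r_0$. Hence the set
$$Q=\{s\in[a,a+w]:y(s)\in\mathcal S,\ \|y_i(s)-y_{i'}(s)\|>r\text{ for distinct }i,i'\in I\}$$
has measure at least $w/2$. Define
$$\Delta=\min\Big\{\frac w2,\frac r{8\tilde\nu}\Big\},\quad d=\min\Big\{\frac r8,\frac{\Delta\beta\alpha(r/4)}{3N}\Big\},\quad\epsilon=\min\Big\{\frac w4,\frac d{8\tilde\nu}\Big\}.$$

**Case I:** for some $s\in[a,a+2w]$, some $k+1$ of the points $y_p(s)$ are pairwise at least $d$ apart. With probability at least $\pi(\epsilon)^N$, all next events fall in $[s,s+\epsilon]$. The process is then in $A_{k+1}(d/2)$ at time $s+\epsilon$.

**Case II:** there is no such $s$. Fix $s\in Q$. Every point of $y(s)$ is less than $d$ from an agent of $I$. Thus, for some $i\in I$, the cluster $\Gamma=\{p:\|y_p(s)-y_i(s)\|<d\}$ has at least two members. Whatever events occur, its members remain more than $d$ from $I\setminus\{i\}$ for the next $\Delta$ time units.

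The cells of $\Gamma$ cover the points of $\mathcal D$ within $r/4$ of $y_i(s)$. Hence some $p\in\Gamma$ has $m_p\ge\alpha(r/4)/N$. Choose another $q\in\Gamma$ and put $z=\Lambda_\Delta(y(s))$. By (7) and the failure of Case I at time $s+\Delta$,
$$\|z_p-z_q\|\ge3d,\qquad\|y_p(s+\Delta)-y_q(s+\Delta)\|<d.$$
Therefore $\|z_p-y_q(s+\Delta)\|\ge d$ or $\|z_q-y_p(s+\Delta)\|\ge d$. In other words, there is an agent whose update at time $s$, with no other update, leaves $k+1$ agents pairwise at least $d$ apart at time $s+\Delta$.

A single agent has this property on a measurable subset of $Q$ of measure at least $w/(2N)$. With probability at least $\pi(w/(2N))\pi(\epsilon)^{N-1}$, its next event time $s$ falls in that subset and all other next events fall in $[s+\Delta,s+\Delta+\epsilon]$. The process is then in $A_{k+1}(d/2)$ at time $s+\Delta+\epsilon$.

By induction and Lemma 3, some $A_N(r_0)$ is recurrent. Define $r$ and $Q$ as before and choose $s\in Q$. For any $\epsilon'\in(0,w)$, all next events fall in $(s,s+\epsilon')$ with probability at least $\pi(\epsilon')^N$. Thus $\{\operatorname{sep}>r,\ \max_p\tau_p<\epsilon'\}$ is recurrent, and its closure meets $\Omega$. Letting $\epsilon'\to0$ along a sequence proves (P2). ∎

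## VI. Convergence Analysis

The next two lemmas are deterministic. They concern any compact $\Omega\subset\mathcal X$ that satisfies (P1) and (P2).

By (P1) and (7), $\Lambda(\Sigma)\subset\Sigma$. By (8) and Lemma 2(b), the value
$$\mathcal L_*=\inf_\Sigma\mathcal L$$
is attained at a point $x_*$ of the compact set $\Sigma\cap\{\operatorname{sep}\ge\rho\}$. Minimality and (8) give $e(x_*)=0$. Hence $\Omega$ contains the resting state $\xi_*=(x_*,0,h1_N)$.

Let $\mathcal K=\{x\in\mathcal D^N:\operatorname{sep}(x)\ge\rho/2\}$. On this compact set, the masses are bounded below and the derivatives of $m_p$ and $e_p$ are bounded. Define
$$R(\xi)=\max_p\max\{\|e_p\|,\|\eta_p\|\}\quad\text{for }x\in\mathcal K,$$
and $R(\xi)=\infty$ otherwise. Choose $\delta_0\in(0,\tilde\nu)$ so that $\max_p\|e_p\|>\delta_0$ whenever $\operatorname{sep}(x)=\rho/2$.

While $R\le\delta_0$, a solution cannot leave $\mathcal K$, and the saturation is inactive. Jumps do not increase $R$, and $\|\dot e\|=O(R)$. Hence, for some $K>1$,
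$$R(t+s)\le K^sR(t)\quad\text{whenever }s\ge0\text{ and }K^sR(t)\le\delta_0.\tag{9}$$
In the continuity property, a bound $R\le r<\delta_0$ for the limiting solution and its initial state gives $R\le r+o(1)$ for the approximating solutions. This is because each velocity is either an initial value or a sample of $e_p$.

Following the device of [12], put $\tilde\eta_p=\eta_p-e_p$, $\chi_p=\tan(3\tau_p/2)$, and
$$W=\mathcal L+\sum_pm_p\chi_p\|\tilde\eta_p\|^2,\qquad E=\big(\|\dot e\|_x^2-\|\eta\|_x^2\big)_+.$$
The weights are bounded because $3/2<\pi/2$. For $R\le\delta_0$, we have $0\le W-\mathcal L=O(R^2)$ and $E=O(R^2)$. Jumps leave $W$ unchanged, since $\chi_p=0$ before a jump of agent $p$ and $\tilde\eta_p=0$ after it. During flows,
$$\dot W=\sum_pm_p\Big[-2\|\eta_p\|^2+2\langle\tilde\eta_p,\eta_p\rangle-\tfrac32(1+\chi_p^2)\|\tilde\eta_p\|^2-2\chi_p\langle\tilde\eta_p,\dot e_p\rangle\Big]+O(R^3).$$
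Applying $2uv\le\frac54u^2+\frac45v^2$ to both cross terms yields
$$\dot W\le-\tfrac25\|\eta\|_x^2-\tfrac14\|\tilde\eta\|_x^2+\tfrac45E+O(R^3).$$
After decreasing $\delta_0$, there is therefore $c_0>0$ such that
$$\dot W\le-c_0R^2+E\quad\text{when }R\le\delta_0.\tag{10}$$

By (5), a leading-order contribution to $E$ can come only from negative eigenvalues. The next lemma removes that contribution.

**Lemma 5.** For every $\epsilon>0$ there is $\delta>0$ such that every solution from a state $\xi\in\Omega$ with $R(\xi)\le\delta$ and $\mathcal L(x)\le\mathcal L_*+\delta$ satisfies
$$\int_1^2E\,dt\le\epsilon R(\xi)^2.$$
△

*Proof.* Suppose not. Then there are violating solutions from states $\xi^k\in\Omega$ with $0<r_k:=R(\xi^k)\to0$ and $\limsup\mathcal L(x^k)\le\mathcal L_*$. Pass to a subsequence along which $\xi^k$, $(e(x^k),\eta^k)/r_k$, and all resets converge. The limiting configuration $\bar x$ lies in $\mathcal C$, and $\mathcal L(\bar x)\le\mathcal L_*$.

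By (9), for any convergent choice of resets, the rescaled pairs $(e,\eta)/r_k$ converge to the corresponding solution of
$$\dot{\hat e}=-B\hat\eta,\qquad\dot{\hat\eta}=0,\qquad\hat\eta_p^+=\hat e_p.\tag{11}$$
Convergence is locally uniform for $\hat e$, and holds at non-event times for $\hat\eta$. The initial state of (11), including its timers, is now fixed. We are free to vary the resets.

*Step 1: $P\hat e(t')=0$ at every joint event $t'>1$, if all resets are interior to their intervals.* Start from $\xi^k$ and use the same event times, except that each agent's first event is at $\tau_p^k$. This is admissible for large $k$. By (P1), the configuration $y^k$ at time $t'$ belongs to $\Sigma$. Moreover, $y^k\to\bar x$ and $e(y^k)/r_k\to\hat e(t')$. If $P\hat e(t')\ne0$, Lemma 2(c) gives a point of $\Sigma$ with cost below $\mathcal L_*$, which is impossible.

*Step 2: $P\hat e(t)=0$ for all $t\ge1$ and all resets.* First take interior resets and a non-event time $t>1$. Keep the resets made before $t$, and use synchronization to produce a joint event at a later time $t'$. Perturb the intervening events so that they occur at distinct times
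$$t<s_1<\dots<s_m<t'.$$
Every agent has had its first event before $t$, so $(s_1,\dots,s_m,t')$ can vary over an open set.

With the order of updates fixed, (11) makes $\hat e(t')$ a polynomial in these times. By Step 1, the polynomial $P\hat e(t')$ vanishes on an open set, so it vanishes identically. Evaluate it at $s_1=\dots=s_m=t'=t$. This point need not represent admissible resets, but the polynomial takes the value $P\hat e(t)$ there, because jumps do not change $\hat e$. Thus $P\hat e(t)=0$. Continuity extends this to all resets and all $t\ge1$.

*Step 3.* Return to the limit of the violating solutions. Differentiating $P\hat e=0$ gives $BP\hat\eta=0$, and hence $P\hat\eta=0$, almost everywhere on $[1,2]$. By (5), $\|B\hat\eta\|_{\bar x}\le\|\hat\eta\|_{\bar x}$ there. Dominated convergence gives $r_k^{-2}\int_1^2E\,dt\to0$, a contradiction. ∎

**Lemma 6.** There are $\delta_1>0$ and $C_1\ge1$ such that every solution from $\Omega$ with initial values $R_0\le\delta_1$ and $\mathcal L_0\le\mathcal L_*+\delta_1$ satisfies $R(t)\to0$ and
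$$\sup_tR(t)^2\le C_1\big[(\mathcal L_0-\mathcal L_*)_++R_0^2\big],\qquad\limsup_{t\to\infty}\mathcal L(x(t))\le\mathcal L_0+C_1R_0^2.$$
△

*Proof.* Put $c_1=c_0/K^2$ and $U_\delta=\{R\le\delta,\ \mathcal L\le\mathcal L_*+\delta\}$. Take $\delta\le\delta_0/K^2$ from Lemma 5 with $\epsilon=c_1/2$. Write $R_j$ and $\mathcal L_j$ for the values at an integer time $j\ge1$.

Suppose that a solution from $\Omega\cap U_\delta$ lies in $U_\delta$ at times $1,\dots,l$. By (9), (P1), and Lemma 5, for $0\le j<l$,
$$c_0\int_j^{j+1}R^2\,dt\ge c_1R_{j+1}^2,\qquad\int_{j+1}^{j+2}E\,dt\le\frac{c_1}2R_j^2.$$
Also, $\int_0^1E\,dt=O(R_0^2)$. Integrating (10) and using $W\ge\mathcal L$ gives
$$\mathcal L_l+\frac{c_1}2\sum_{j=1}^lR_j^2\le\mathcal L_0+CR_0^2,\tag{12}$$
where $C$ is independent of $l$ and of the solution.

By (9), there is $\delta'\in(0,\delta)$ such that all solutions from $U_{\delta'}$ remain in $U_\delta$ for $S_0+1$ time units. Suppose that our solution lies in $U_{\delta'}$ at all integer times before $l$. Then (12) holds.

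Now change the resets after time $l$ to produce a joint event at time $l+S_0$. The configuration at that event belongs to $\Sigma$, so its cost is at least $\mathcal L_*$. Applying (12) to the modified solution gives
$$\frac{c_1}2\sum_{j=1}^lR_j^2\le\mathcal L_0-\mathcal L_*+CR_0^2.\tag{13}$$
For small $\delta_1$, inequalities (12) and (13) put the original solution in $U_{\delta'}$ at time $l$. By induction, both hold for every $l$. Together with (9), they prove the lemma. ∎

The last supporting result identifies data for which convergence will hold without averaging.

**Lemma 7.** The set $\mathcal L(\mathcal C)\subset\mathbb R$ has empty interior if $\mathcal D$ is a polytope and $\varphi$ is $C^\infty$ near $\mathcal D$. The same holds if $\mathcal D$ is semialgebraic and $\varphi$ is analytic near $\mathcal D$. △

*Proof.* In the first case, the incidences between cell vertices, bisectors, and facets of $\mathcal D$ are semialgebraic conditions on $x$. Thus $\mathcal S$ is a finite union of smooth manifolds on which these incidences are fixed and the vertices are rational functions of $x$. Integration over barycentric subdivisions shows that $\mathcal L$ is smooth on each manifold. Points of $\mathcal C$ are critical for these restrictions, so Sard's theorem applies.

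In the second case, $\mathcal L$ is definable in an o-minimal structure [11, Example 2.1 and Lemma 4.11]. A definable $C^1$ function has finitely many critical values. ∎

**Theorem 1.** Let $\mathcal D$ and $\varphi$ be as in Section III, and suppose that (2) and Assumption 1 hold. Then, almost surely:

(i) $\displaystyle\lim_{t\to\infty}\frac1t\int_0^t\|e(x(s))\|\,ds=0$.

(ii) If $\mathcal L(\mathcal C)$ has empty interior, then $e(x(t))\to0$, $\eta(t)\to0$, and $\operatorname{dist}(x(t),\mathcal C)\to0$.

(iii) If, in case (ii), $x(t)$ has an accumulation point $\bar x$ with $\nabla^2\mathcal L(\bar x)\succ0$, then $x(t)\to\bar x$ exponentially. △

*Proof.* (i) Fix $\epsilon\in(0,\delta_0/K)$ and use the averaged setting with $\mathcal J=\{j:R(j)>\epsilon\}$. Consider a sample path on which Lemma 4 holds, and suppose that $\mathcal J$ has positive upper density.

By Lemma 6, $\xi_*$ has an open neighborhood $O$ such that all solutions from $\Omega\cap\operatorname{cl}O$ satisfy $R\le\epsilon/2$ forever. Since $\xi_*\in\Omega$, some $\mathcal J(O,S)$ has positive upper density.

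Fix an integer $H>S$. By compactness and continuity, $\Omega$ has an open neighborhood $U$ such that all solutions from $O\cap U$ satisfy $R\le\epsilon$ on $[0,H]$. The complement of $U$ has a nonrecurrent neighborhood. Hence $\mathcal J(O,S)$ and $\mathcal J(O\cap U,S)$ differ by a set of density zero.

If $j\in\mathcal J(O\cap U,S)$, then $[j+S,j+H]$ contains no element of $\mathcal J$. Any $H$ consecutive integers therefore contain at most $S$ elements of $\mathcal J(O\cap U,S)$. The upper density of $\mathcal J(O,S)$ is thus at most $S/H$ for every $H$, a contradiction.

So $\mathcal J$ has density zero. For $j\notin\mathcal J$, (9) gives $R\le K\epsilon$ on $[j,j+1]$. Since $e$ is bounded, letting $\epsilon\to0$ along a sequence proves (i).

(ii) Use the pointwise setting and fix a small $\epsilon>0$. Choose
$$v\in(\mathcal L_*,\mathcal L_*+\epsilon^2)\setminus\mathcal L(\mathcal C).$$
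By compactness of $\mathcal K$, there are $\gamma>0$ and $\delta_2\in(0,\epsilon)$ such that $R\le\delta_2$ implies $|\mathcal L-v|\ge\gamma$. Decrease $\delta_2$ so that $C_1\delta_2^2<\gamma$.

The open set $O=\{R<\delta_2,\ \mathcal L<v\}$ contains $\xi_*$, so the process visits it at arbitrarily large times. On its closure, $\mathcal L\le v-\gamma$. By Lemma 6, every solution from $\Omega\cap\operatorname{cl}O$ satisfies $R\le\sqrt{2C_1}\,\epsilon$ and eventually remains in $O$.

We claim that every sufficiently late visit of the process to $O$ is followed by another, at least one time unit later, with $R\le2\sqrt{C_1}\,\epsilon$ in between. Otherwise, take violating times $t_k\to\infty$. Along a subsequence, the states $\xi(t_k)$ and all subsequent resets converge. The limiting solution starts in $\Omega\cap\operatorname{cl}O$, so it lies in $O$ at some non-event time $s\ge1$. Continuity on $[0,s]$ contradicts the choice of $t_k$.

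Iterating the claim gives $\limsup R\le2\sqrt{C_1}\,\epsilon$. Since $\epsilon$ was arbitrary, $R\to0$. In particular, $x(t)$ eventually remains in $\mathcal K$, and (ii) follows.

(iii) At $\bar x$, the spectrum of $B$ lies in $(0,1]$. For $x$ in a small ball about $\bar x$ and $R\le\delta_0$, we therefore have
$$E\le\tfrac12c_0R^2,\qquad c\|x-\bar x\|^2\le W-\mathcal L(\bar x)\le CR^2$$
with constants $c,C>0$. By (10), $W-\mathcal L(\bar x)$ decays exponentially while $x$ is in the ball. It is arbitrarily small at suitable late times, after which $x$ cannot leave the ball. ∎

## VII. Examples

This section examines the roles of randomness and of condition (2), and then compares the result with [1].

### A. Failure of Periodic Timers

The following failure is a stampede. The agents travel toward a corner in a tight group. Each one samples while it is in front, sees only the corner as its cell, and slows down. It is then overtaken by the next agent to sample. Nobody ever samples the region behind the group.

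**Theorem 2.** Fix $N\ge2$ and phases $0<\theta_1<\dots<\theta_N<1$. For every sufficiently small $T>0$ there is $\epsilon>0$ with the following property. Let
$$\mathcal D=\{(y,\zeta):0\le y\le2\tilde\nu,\ |\zeta|\le\epsilon y\},\qquad\varphi\equiv1.$$
Let $\tau_p(0)=\theta_pT$ and $\eta_p(0)=\sigma(e_p(x(0)))$, and let every reset equal $T$. Then, for a nonempty open set of initial configurations in $\mathcal S$, all agents converge to the origin. This limit is the global maximizer of $\mathcal L$ on $\mathcal D^N$, and
$$\liminf_{t\to\infty}\max_p\|e_p\|\ge4\tilde\nu/3.$$
△

*Proof.* Measure lengths in units of $2\tilde\nu$ and time in periods, and call $y$ the height. Put $g=T/3$, $\theta_0=0$, $G(s)=s(1-s)/2$, and $G_{pq}=G(|\theta_p-\theta_q|)$.

For $u,v\in(0,1)$, the quantity $G(u)+G(v)-G((u+v)\bmod1)$ equals $uv$ or $(1-u)(1-v)$. Hence there is $\delta>0$ such that
$$G_{pq}+G_{qi}-G_{pi}\ge5\delta\quad\text{for }p,q,i\in\{0,\dots,N\},\ q\notin\{p,i\}.\tag{14}$$
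Implied constants below depend only on $N$ and the phases. We choose $g$ first and $\epsilon$ last.

*Step 1: the initial configuration.* Put $b_p=(2p-1)/N-1$, $f_1=0$, and $f_{p+1}=f_p+4p(N-p)/N$. For small $\kappa>0$, place agent $p$ at
$$\Big(1-\tfrac12\epsilon^2(1+b_p^2-\kappa f_p),\ \epsilon b_p\Big).$$
For small $\epsilon$, these are distinct interior points.

Write $\zeta=\epsilon u$ and expand the squared distances. As $\epsilon\to0$, the cells converge to the regions of $\{|u|\le y\le1\}$ on which $b_p^2y-2b_pu+\kappa f_p(1-y)$ is least. Outside a tip of height $O(\kappa)$, the boundary between regions $p$ and $p+1$ is
$$u=(2p/N-1)y+\kappa p(N-p)(1-y).$$
Region $p$ therefore has width $2y/N+\kappa(N+1-2p)(1-y)$ there. Its centroid has height $2/3+\omega_p$, where
$$\omega_p=\kappa N(2p-N-1)/6+O(\kappa^2).$$
Fix $\kappa$ so that $\omega_1<\dots<\omega_N$ and $|\omega_p|\le g^2$. The initial velocities are unsaturated, and
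$$y_p(t)=1-gt+3g\omega_pt+o(1)\quad\text{for }0\le t\le\theta_p,\tag{15}$$
where $o(1)$ refers to $\epsilon\to0$. This estimate also holds on a small open neighborhood of the configuration, and it is all that we use below.

*Step 2: an event of the leading agent.* At an event of agent $p$, define its lead as $r=\min_{q\ne p}y_q/y_p-1$. Call the event *good* if $r_0\le r\le g^2$, where
$$r_0=\min\Big\{\delta g^2/2,\ g\theta_1\min_i(\omega_{i+1}-\omega_i)\Big\}.$$
Choose $\epsilon$ so that $\epsilon^2\le r_0g^3$. A point $(y,\zeta)$ is at least as close to $p$ as to $q$ exactly when
$$(y_q-y_p)(2y-y_p-y_q)\le(\zeta_p-\zeta_q)(2\zeta-\zeta_p-\zeta_q).$$
All agents remain in $\mathcal D$, so the right side has absolute value at most $\epsilon^2(y_p+y_q)(2y+y_p+y_q)$.

At a good event, $(y_p+y_q)/(y_q-y_p)\le3/r_0$. The cell of $p$ thus lies between two tips of $\mathcal D$ with heights $y_p(1+r/2)(1+O(g^3))$. The height component of $e_p$ is consequently $-\frac13y_p(1-r+O(g^3))$, and the saturation is inactive. After a good event at time $t$,
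$$y_p(t+s)=y_p(t)\big[1-gs(1-r+O(g^3))\big],\qquad0\le s\le1.\tag{16}$$
Define $z_p$ by $y_p(t)=(1-g)^t\exp(g^2z_p(t))$. Taking logarithms in (16) gives
$$z_p(t+s)=z_p(t)+G(s)+O(g),\qquad z_p(t+1)=z_p(t)+r/g+O(g^2).\tag{17}$$

*Step 3: the first round is good.* By (15), $z_p(t)=G(t)+O(g)$ for $t\le\theta_p$. Consider the event at $\theta_p$, assuming that the earlier ones are good. For $q>p$, (15) gives $y_q/y_p-1\in[r_0,g^2]$. For $q<p$, (17) gives
$$y_q/y_p-1=g^2\big(G_{0q}+G_{qp}-G_{0p}+O(g)\big).$$
This also lies in $[r_0,g^2]$, by (14) and $G\le1/8$.

*Step 4: every round is good.* Put
$$z_p^k=z_p(k+\theta_p),\qquad s_{pq}^k=z_q^k-z_p^k+G_{pq},\qquad F_p^k=\min_{q\ne p}s_{pq}^k.$$
By Step 3, $s_{pq}^1=G_{0q}-G_{0p}+G_{pq}+O(g)\ge\delta$ for $p\ne q$.

Suppose that all rounds before round $k\ge1$ are good and that $s_{pq}^k\ge\delta$ for $p\ne q$. Since $s_{pq}^k+s_{qp}^k\le1/4$, we have $F_p^k\in[\delta,1/4]$. Take the events of round $k$ in order, and apply (17) to each other agent's most recent event. The lead of agent $p$ is $g^2(F_p^k+O(g))$, so its event is good. A second use of (17) gives
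$$s_{pq}^{k+1}=s_{pq}^k+g(F_q^k-F_p^k)+O(g^2).$$
If $s_{pq}^k\ge2\delta$, then $s_{pq}^{k+1}\ge\delta$ for small $g$. Otherwise $F_p^k<2\delta$, and for every $i\ne q$,
$$s_{qi}^k=s_{pi}^k-s_{pq}^k+(G_{pq}+G_{qi}-G_{pi})\ge3\delta,$$
where $s_{pp}^k=0$. Thus $F_q^k-F_p^k\ge\delta$, and again $s_{pq}^{k+1}\ge\delta$. This closes the induction.

By (16), all heights tend to zero. For any configuration, $\mathcal L(x)\le\int_{\mathcal D}\|z-x_1\|^2dz$. For small $\epsilon$, the right side is largest at the origin, which is the point of $\mathcal D$ farthest from its centroid. The limit configuration attains this value. Finally, the mass-weighted mean of the centroids of the distinct cells always has height $2/3$, which gives the bound on the errors. ∎

For $N=2$ the agents never collide. They start on opposite sides of the axis. Reflection across the axis shows that each sampled centroid lies on its agent's side or on the axis, so each agent remains strictly on its own side.

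These timers are admissible whenever $[\theta_1T,T]\subset[T_1^p,T_2^p]$, and $\theta_1$ may be arbitrarily close to one. In the same triangle and from the same positions, timer values drawn uniformly from $[\theta_1T,T]$ give $e\to0$ almost surely, by Theorem 1 and Lemma 7. Theorem 2 does not conflict with [1, Theorem 1], since the error of the sampling agent does not stay above a threshold.

### B. Overshoot Beyond the Dwell Time

Suppose that $T_2^p>1$ for some $p$. Take $\mathcal D=[0,\tilde\nu]$ and $\varphi(z)=\exp(-\lambda z)$, and let $p$ be the leftmost agent, with $x_p>0$. Its initial centroid tends to zero as $\lambda\to\infty$. For large $\lambda$, we therefore have $x_p+T_2^p(c_p-x_p)<0$. Under Assumption 1, the agent leaves the workspace before its first event with positive probability. Hence (2) is sharp for invariance of the workspace. We do not claim that it is necessary for convergence.

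### C. Discussion

The simulations of [1] use a Gaussian density on a heptagon, so Lemma 7 applies to them. For the twelve-agent parameters, (1) allows $T_2^p$ up to about $0.033$, while (2) allows it up to about $1$. The simulated interval $[0.2,0.65]$ is thus covered by Theorem 1(ii) when the timer values are, for example, independent and uniform. The conclusion is exact convergence, so a smaller error tolerance does not require faster sampling.

## VIII. Conclusion

The reset rule can decide whether timer-based coverage succeeds. Periodic timers of arbitrarily small period can maximize the locational cost in a thin triangle. Random timers satisfying Assumption 1 and the no-overshoot condition (2) achieve coverage in time average on every convex body. They converge to the centroidal set when the set of critical values has empty interior.

The proof gives no useful bound on the length of the transient, and it does not show that the limit is a local minimizer. It also remains open whether the timer intervals must overlap, and whether the empty-interior condition can be removed from Theorem 1(ii).
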